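# Topological Degree for Operators of Accretive Type in Arbitrary Banach Spaces and Application to Parametric Inclusions

Claude

*Autonomous unpublished manuscript*

For bounded maps of a Hilbert space, Browder's condition $(S_+)$ can be written with pairs of points and without the weak topology. In this form it makes sense for maps of any real Banach space into itself. We prove that the continuous maps which satisfy it carry one and only one topological degree, with no assumption on the space. This degree extends the Leray–Schauder degree, the degree of Kuratowski-condensing fields, and Browder's degree of continuous maps in Hilbert space. Borsuk's theorem and invariance of domain hold, and the construction also works for weakly inward maps on any closed convex set. We then obtain a unique degree, invariant under graph-continuous homotopies, for sums $A+f$ where $A$ is m-accretive and $f$ is bounded, continuous and satisfies a one-point variant of the condition. For m-accretive operators alone, no such degree exists in infinite dimension.

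**Keywords:** Topological degree, Operator of class $(S_+)$, Accretive operator, Guiding function, Invariance of domain, Graph-continuity.

## 1. Introduction

The Leray–Schauder degree has two principal extensions to noncompact maps. The degree of condensing fields, due to Nussbaum [22] and Sadovskii [24], is available in every Banach space but restricts the size of the map. The degree of Skrypnik [25] and Browder [4] for operators of class $(S_+)$ requires only a one-sided inequality. However, it concerns maps from a reflexive space to its dual and rests on weak compactness.

Riahi [23] applied Browder's degree to Yosida approximations in order to continue the zeros of maximal monotone operators along graph-continuous homotopies without compactness. In a Comment he proposed the same construction for m-accretive operators. This presupposes a degree of Browder's type for maps of a Banach space $X$ into *itself*.

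The theories of this kind known to us need additional structure. Some start from a decomposition into an invertible or accretive part and a part with compactness properties [5], [6], [7], or assume compact resolvents [19]. Others use a projection scheme and a uniformly convex dual [21], [26]. An index for weakly inward maps is given in [14], and noncompact weakly inward maps are treated in [20], [21] by means of a metric projection or an approximation scheme.

We show that no such structure is needed. Let $[x,v]$ be the one-sided derivative of the norm at $x$ in the direction $v$. We ask only that $f$ be continuous and that every bounded sequence with

$$\limsup_{n,m\to\infty}\,[x_n-x_m,\ f(x_n)-f(x_m)]\le 0 \tag{1}$$

have a convergent subsequence. Our main result is that these maps carry a unique degree in every real Banach space (Theorems 4.2 and 4.3). They obey Borsuk's theorem and invariance of domain (Theorems 4.4 and 4.5). The last statement contains the invariance of domain for condensing fields (compare [22]) and for continuous strongly accretive maps [8]. Our maps are single-valued and norm continuous, so we do not recover Browder's theory for demicontinuous maps or for maps into the dual of a non-Hilbert space.

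The proof uses guiding functions, a notion which goes back to Krasnosel'skii [18]. The main step shows that, on the boundary of a small neighbourhood of the zeros, there are *finitely many* convex functions one of which, at each point, decreases in the direction $-f$ at a uniform rate. A continuous choice of approximate minimizers of their convex combinations then gives a compact map, whose index is the degree of $f$. That choice comes from a parametric variational principle of the kind due to Georgiev [12]. A different reduction to the Leray–Schauder degree, for maps into the dual, was given by Berkovits and Mustonen [3].

We then return to the problem of [23]. The homotopy invariance stated there fails in infinite dimension (Proposition 5.1). It holds in every Banach space once a term $f$ satisfying a one-point variant of the condition is added to the operator (Theorem 5.4).

Section 2 contains the definitions and examples. Section 3 constructs the guiding functions. Section 4 is devoted to the degree and its consequences, and Section 5 to m-accretive operators.

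## 2. Notation and preliminaries

Throughout, $X$ is a real Banach space, $C\subset X$ is nonempty, closed and convex, and $P$ is a compact metric space of parameters. Open subsets of $C$ and their boundaries are understood relative to $C$. A map is *bounded* if its range is bounded, and *compact* if it is continuous with relatively compact range.

The tangent cone $T_C(x)$ is the closure of $\bigcup_{s>0}s^{-1}(C-x)$; it is convex. A map $f$ is *inward* if $-f(x)\in T_C(x)$ for all $x$. For $f=I-F$ this means that $F$ is weakly inward. The condition is void when $C=X$.

For a convex 1-Lipschitz function $V$ on $X$ put

$$V'(x;v)=\lim_{s\searrow0}\frac{V(x+sv)-V(x)}{s}=\inf_{s>0}\frac{V(x+sv)-V(x)}{s}. \tag{2}$$

This is sublinear and 1-Lipschitz in $v$, and upper semicontinuous in $(x,v)$. For the norm we write $[x,v]$, so that $[-x,-v]=[x,v]$ and $[x,v+ax]=[x,v]+a\|x\|$. An operator $A\subset X\times X$ is *accretive* if $[x-x',a-a']\ge0$ for all $(x,a),(x',a')\in A$. If $G=M(I-Q)$ with $Q$ nonexpansive and $M\ge0$, then

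$$[x-y,\,-(Gx-Gy)]\le 0. \tag{3}$$

We shall use ultranets (universal nets). Every net has a subnet which is an ultranet, images of ultranets are ultranets, and ultranets in compact spaces converge.

**Definition 2.1.** Let $B\subset C$. A continuous family $h:P\times B\to X$ is *of class $(S_+)$ on $B$* if, whenever $t_n\in P$, $(x_n)$ is a bounded sequence in $B$ and

$$\limsup_{n,m\to\infty}\,[x_n-x_m,\ h(t_n,x_n)-h(t_m,x_m)]\le0,$$

the sequence $(x_n)$ has a subsequence which converges in $X$. A single map is a family with $P$ reduced to a point.

The property passes to subsets and to finite unions of sets $B$. If $h_t=h(t,\cdot)$ depends continuously on $t$ for the uniform norm on $B$, it suffices to check it for each $h_t$.

**Proposition 2.2.** *Let $B$ be bounded and let $f:B\to X$ be continuous.*

(a) *If $X$ is a Hilbert space and $f$ is bounded, Definition 2.1 is equivalent to Browder's condition: $x_n\rightharpoonup x$ and $\limsup\langle f(x_n),x_n-x\rangle\le0$ imply $x_n\to x$.*

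(b) *Let $f=G+c(I-F)$, where $c>0$, $G$ is accretive and $F$ is bounded and condensing for the Kuratowski measure $\alpha$. Then $f$ is of class $(S_+)$.*

(c) *If $f$ is of class $(S_+)$, so are $f+M(I-Q)-y$ and $(1-t)f+t(I-K)$, where $Q$ is nonexpansive, $M\ge0$, $y\in X$, $K$ is compact and $t\in[0,1]$.*

**Proof.** A sequence with no convergent subsequence has a separated subsequence, that is, one with $\inf_{n\ne m}\|x_n-x_m\|>0$. So let $(x_n)$ be separated. Double limits are taken over $n\ne m$.

(a) Along a subsequence, $x_n\rightharpoonup x$, $f(x_n)\rightharpoonup g$, $\langle f(x_n),x_n-x\rangle\to\gamma$ and $\langle f(x_n)-g,x_m-x\rangle\to0$. Then $\langle f(x_n)-f(x_m),x_n-x_m\rangle\to2\gamma$. Both conditions say that $\gamma>0$ for every such sequence.

(b) We use Ramsey's theorem, as is customary for measures of noncompactness [2]. Along a subsequence, $\|x_n-x_m\|\to d>0$ and $\|Fx_n-Fx_m\|\to d'$. Then $\alpha(\{x_n\})=d$ and $\alpha(\{Fx_n\})=d'$, so $d'<d$. The left side of (1) is at least $c(d-d')>0$.

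(c) The first claim follows from (3) and sublinearity. For the second, we may assume that $(Kx_n)$ converges. The bracket for the new map is then

$$(1-t)[x_n-x_m,f(x_n)-f(x_m)]+t\|x_n-x_m\|+o(1),$$

and its upper limit is positive. □

**Definition 2.3.** Let $U$ be open in $C$. A continuous inward family $h:P\times U\to X$ is *admissible* if the set

$$Z(h)=\{x\in U;\ h(t,x)=0\text{ for some }t\in P\}$$

is compact and $h$ is of class $(S_+)$ on a neighbourhood of $Z(h)$.

By continuity, this neighbourhood can be taken open, bounded, and such that $h$ is bounded on it. The usual setting of degree theory is covered. Indeed, let $\Omega$ be bounded and open, and let $h$ be inward, of class $(S_+)$ on $\overline\Omega$, and without zeros on $P\times\partial\Omega$. Every sequence of zeros satisfies the inequality of Definition 2.1, so $Z(h)$ is compact and $h$ is admissible on $\Omega$.

We need the following classical facts.

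**Theorem 2.4.** *Consider bounded open sets $\Omega\subset C$ and compact maps $K:\overline\Omega\to C$ without fixed points on $\partial\Omega$.*

(a) ([13]) *There is an integer index $i_C(K,\Omega)$ which equals $1$ for a constant map with value in $\Omega$, is additive over disjoint open sets whose union contains the fixed points, and is invariant under compact homotopies without fixed points on $\partial\Omega$.*

(b) ([1]) *For $C=X$ it is the Leray–Schauder degree of $I-K$, and it is the only integer-valued function with these properties.*

(c) ([17]) *Let $C=X$ and let $\sigma$ be a linear isometric involution with fixed subspace $X_0$. If $\sigma\Omega=\Omega$ and $K\sigma=\sigma K$, then $i_X(K,\Omega)\equiv i_{X_0}(K,\Omega\cap X_0)\pmod 2$.*

Statement (c) reduces to its finite-dimensional case on replacing $K$ by $\frac12(K_0+\sigma K_0\sigma)$, where $K_0$ is a finite-dimensional approximation of $K$.

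## 3. Guiding functions and compact approximation

Let $\mathcal V$ be the set of convex 1-Lipschitz functions $V:X\to\mathbb R$ such that $V-\|\cdot\|$ is bounded. It is convex, and we give it the distance $\sup_X|V-W|$. A point $b\in C$ is an *$\varepsilon$-centre* of a function $W$ if

$$W(b)\le W(z)+\varepsilon\|z-b\|\qquad\text{for all }z\in C.$$

The next lemma is a form of the parametric variational principles of [12] and [10]. We include the short proof.

**Lemma 3.1.** *Let $\Lambda$ be a metric space and let $(W_\lambda)_{\lambda\in\Lambda}$ be continuous convex functions on $C$, each bounded below, such that $\sup_C|W_\mu-W_\lambda|\to0$ as $\mu\to\lambda$. For each $\varepsilon>0$ there is a continuous $b:\Lambda\to C$ such that $b(\lambda)$ is an $\varepsilon$-centre of $W_\lambda$.*

*In particular there is a continuous $\varepsilon$-centre map $c:\mathcal V\to C$. If $C=X$ and $\sigma$ is a linear isometric involution, one can have $c(V\circ\sigma)=\sigma c(V)$.*

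**Proof.** For $\eta>0$, the sets $\{\lambda;\ W_\lambda(z)<\inf_C W_\lambda+\eta\}$, $z\in C$, form an open cover of $\Lambda$. By convexity, a partition of unity gives an $\eta$-minimizer of $W_\lambda$ which is continuous in $\lambda$.

Put $\varepsilon_k=2^{-k}\varepsilon$, $\eta_k=2^{-k}\varepsilon_k$ and $W^1=W$. Inductively, let $b_k$ be a continuous $\eta_k$-minimizer of $W^k$, and set $W^{k+1}_\lambda=W^k_\lambda+\varepsilon_k\|\cdot-b_k(\lambda)\|$. This family again satisfies the hypotheses. Omitting $\lambda$, we have

$$W^k(b_{k+1})+\varepsilon_k\|b_{k+1}-b_k\|\le W^k(b_k)+\eta_{k+1}\le W^k(b_{k+1})+2\eta_k .$$

Hence $\|b_{k+1}-b_k\|\le2^{1-k}$, and $b_k$ converges uniformly to a continuous $b$. Since $W^k-W$ is $\varepsilon$-Lipschitz, $W(b_k)\le W(z)+\varepsilon\|z-b_k\|+\eta_k$ for $z\in C$. Now let $k\to\infty$.

For the last assertion, replace $b_k(V)$ at each step by $\frac12\big(b_k(V)+\sigma b_k(V\circ\sigma)\big)$, which is again an $\eta_k$-minimizer. □

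**Definition 3.2.** Let $B\subset C$ be bounded and let $h:P\times B\to X$ be bounded and continuous. An ultranet $(t_i,x_i)$ in $P\times B$ is *stationary* if

$$\lim_i V'(x_i;-h(t_i,x_i))\ge0\qquad\text{for every }V\in\mathcal V.$$

We say that $h$ is *of class $(L)$ on $B$* if $(x_i)$ converges in $X$ for every stationary ultranet.

This property also passes to subsets and finite unions. The following theorem is the main step of the paper.

**Theorem 3.3.** *Let $N$ be bounded and open in $C$. Every bounded inward family of class $(S_+)$ on $N$ is of class $(L)$ on $N$.*

**Proof.** Suppose that $(\theta_i,\xi_i)$ is stationary and that $(\xi_i)$ does not converge. The function $\tau(z)=\lim_i\|z-\xi_i\|$ belongs to $\mathcal V$. Moreover $r=\inf_X\tau>0$, since otherwise $(\xi_i)$ would be a Cauchy net. Put $\varepsilon_n=r/(2n)$.

We construct $t_n\in P$, $x_n\in N$, $v_n\in X$ and $s_n\in\,]0,1]$ such that $y_n=x_n-s_nv_n$ lies in $N$ and, for all $m<n$,

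$$\|h(t_n,y_n)-v_n\|<\varepsilon_n, \tag{4}$$

$$\tau(x_n)-\tau(y_n)\le\varepsilon_ns_n,\qquad \|x_n-y_m\|-\|y_n-y_m\|\le\varepsilon_ns_n, \tag{5}$$

$$\big|\,\|z-y_n\|-\tau(z)\big|<\varepsilon_ms_m\qquad\text{for }z\in\{x_m,y_m\}. \tag{6}$$

Suppose this is done up to $n-1$. Take for $(t_n,x_n)$ a term of the ultranet so late that (6) holds with $x_n$ in place of $y_n$, and that

$$V'(x_n;-h(t_n,x_n))>-\varepsilon_n\qquad\text{for }V=\tau\text{ and for }V=\|\cdot-y_m\|,\ m<n.$$

Since $h$ is inward, there are vectors $v_n$ arbitrarily close to $h(t_n,x_n)$ such that $x_n-sv_n\in C$ for all small $s>0$. Choose one with $\|h(t_n,x_n)-v_n\|<\varepsilon_n$ and $V'(x_n;-v_n)>-\varepsilon_n$ for the same functions $V$. By (2), the inequalities (5) hold for every $s_n>0$. For $s_n$ small we have $y_n\in N$, and (4) and (6) hold by continuity. This completes the construction.

Let $m<n$. From (2), (5) and (6) we get

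$$[y_n-y_m,v_n]\le\frac{\|x_n-y_m\|-\|y_n-y_m\|}{s_n}\le\varepsilon_n,$$

$$[y_m-y_n,v_m]\le\frac{\|x_m-y_n\|-\|y_m-y_n\|}{s_m}\le\frac{\tau(x_m)-\tau(y_m)}{s_m}+2\varepsilon_m\le3\varepsilon_m .$$

Since $[y_m-y_n,v_m]=[y_n-y_m,-v_m]$, sublinearity and (4) give

$$[y_n-y_m,\ h(t_n,y_n)-h(t_m,y_m)]\le2\varepsilon_n+4\varepsilon_m.$$

The left side is symmetric in $n$ and $m$. By Definition 2.1, $(y_n)$ has a convergent subsequence. But (6) gives $\|y_n-y_m\|\ge r-\varepsilon_m\ge r/2$, a contradiction. □

A *guide* for $h$ on $B$ is a continuous map $(t,x)\mapsto V_{t,x}$ from $P\times C$ into the convex hull of a finite subset of $\mathcal V$ such that, for some $\delta>0$,

$$V_{t,x}'(x;-h(t,x))\le-\delta\qquad\text{on }P\times B. \tag{7}$$

In (7) the indices $t,x$ are held fixed when the derivative is taken.

**Lemma 3.4.** *Let $B$ be closed and bounded. If $h$ is of class $(L)$ on $B$ and has no zero in $P\times B$, then $h$ has a guide on $B$.*

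**Proof.** We claim that for some finite $E\subset\mathcal V$ and some $\delta>0$, the open sets

$$O_V=\{(t,x)\in P\times B;\ V'(x;-h(t,x))<-\delta\},\qquad V\in E,$$

cover $P\times B$. Otherwise choose an uncovered point for each pair $(E,\delta)$. This net has a subnet which is a stationary ultranet, and so converges to some $(t,x)\in P\times B$. For $V=\|\cdot-x+h(t,x)\|$, upper semicontinuity gives

$$0\le V'(x;-h(t,x))=-\|h(t,x)\|,$$

which is impossible.

Let $(p_V)_{V\in E}$ be a partition of unity subordinate to the cover. By Tietze's theorem it extends to a continuous map of $P\times C$ into the standard simplex. Then $V_{t,x}=\sum_{V\in E}p_V(t,x)V$ satisfies (7). □

**Lemma 3.5.** *Let $x\in C$, $-v\in T_C(x)$ and $V\in\mathcal V$, and suppose that $V'(x;-v)<-\varepsilon\|v\|$. If $b$ is an $\varepsilon$-centre of $V$, then*

$$(1-s)v+s(x-b)\neq0\qquad\text{for all }s\in[0,1].$$

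**Proof.** Clearly $v\ne0$. If the conclusion fails, then $b=x+av$ with $a\ge0$.

If $a=0$, then $x$ is an $\varepsilon$-centre. Hence $V'(x;w)\ge-\varepsilon\|w\|$ for all $w\in T_C(x)$, which is false for $w=-v$.

If $a>0$, then

$$V(b)-V(x)\ge aV'(x;v)\ge-aV'(x;-v)>\varepsilon\|b-x\|,$$

so $b$ is not an $\varepsilon$-centre. □

## 4. Degree for operators of class $(S_+)$

Call a continuous inward family $h:P\times U\to X$ *$(L)$-admissible* if $Z(h)$ is compact and $h$ is bounded and of class $(L)$ on a bounded neighbourhood of $Z(h)$. By Theorem 3.3, admissible families are $(L)$-admissible. The larger class will be needed in Section 5.

Let $f:U\to X$ be $(L)$-admissible. Choose a bounded open set $\Omega$ with $Z(f)\subset\Omega\subset\overline\Omega\subset U$ such that $f$ is of class $(L)$ on $\overline\Omega$ and $\|f\|\le M$ there. Choose a guide $(V_x)$ on $\partial\Omega$, with constant $\delta$, and a continuous $\varepsilon$-centre map $c$ with $3\varepsilon M<\delta$. The map $K(x)=c(V_x)$ is compact, since the $V_x$ lie in a compact subset of $\mathcal V$. By Lemma 3.5,

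$$(1-s)f(x)+s(x-Kx)\ne0\qquad\text{for }x\in\partial\Omega,\ s\in[0,1]. \tag{8}$$

**Definition 4.1.** The *degree* of $f$ over $U$ is $\deg_C(f,U)=i_C(K,\Omega)$.

We check that it does not depend on the choices.

*The centre map.* Let $c_0$ and $c_1$ be two choices, and let $\varepsilon$ be the larger of their parameters. By Lemma 3.1 the functions

$$W_{V,s}=V+2\varepsilon\|\cdot-(1-s)c_0(V)-sc_1(V)\|,\qquad (V,s)\in\mathcal V\times[0,1],$$

have a continuous $\varepsilon/2$-centre $b_s(V)$. It is a $3\varepsilon$-centre of $V$. For $s\in\{0,1\}$ we have

$$V(b_s)+2\varepsilon\|b_s-c_s\|\le V(c_s)+\tfrac\varepsilon2\|b_s-c_s\|\le V(b_s)+\tfrac{3\varepsilon}2\|b_s-c_s\|,$$

so $b_s=c_s$. Thus $b_s(V_x)$ is a compact homotopy between the two maps $K$. It has no fixed point on $\partial\Omega$, by Lemma 3.5.

*The guide.* The convex combinations of two guides are guides with a common constant $\delta$. For $\varepsilon$ small, composing them with $c$ gives the required homotopy.

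*The set $\Omega$.* Given $\Omega_1$ and $\Omega_2$, take a guide on $(\overline\Omega_1\cup\overline\Omega_2)\setminus(\Omega_1\cap\Omega_2)$. For $\varepsilon$ small, $K$ has no fixed point in this set. Hence both indices equal $i_C(K,\Omega_1\cap\Omega_2)$.

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a real Banach space. On $(L)$-admissible maps, and in particular on admissible maps, the degree has the following properties.*

(i) *$\deg_C(I-y,U)=1$ if $y\in U$.*

(ii) *If $U_1,U_2\subset U$ are disjoint open sets and $Z(f)\subset U_1\cup U_2$, then*
$$\deg_C(f,U)=\deg_C(f,U_1)+\deg_C(f,U_2).$$
*In particular, $\deg_C(f,U)\ne0$ implies that $f$ has a zero in $U$.*

(iii) *If $h:[0,1]\times U\to X$ is $(L)$-admissible, then $\deg_C(h_t,U)$ does not depend on $t$.*

**Proof.** (i) The constant $V_x=\|\cdot-y\|$ is a guide. For $\varepsilon<1$ its only $\varepsilon$-centre is $y$, so $K\equiv y$.

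(ii) The sets $Z(f)\cap U_k$ are compact. Take $\Omega=\Omega_1\cup\Omega_2$ with $\overline\Omega_k\subset U_k$ and use the additivity of $i_C$. The last assertion follows on taking $U_1=U_2=\emptyset$.

(iii) Choose one set $\Omega\supset Z(h)$ for the whole family and, by Lemma 3.4, a guide $(V_{t,x})$ on $\partial\Omega$. For $\varepsilon$ small, $c(V_{t,x})$ is a compact homotopy without fixed points on $\partial\Omega$. Its index at $t$ is $\deg_C(h_t,U)$. □

When $C=X$ we write $\deg$.

**Theorem 4.3.** *Let $C=X$. Then $\deg$ is the only integer-valued function of admissible maps which satisfies* (i), (ii) *and, for admissible homotopies,* (iii)*. It coincides with the Leray–Schauder degree on compact fields and with the degree of* [22] *on $\alpha$-condensing fields. In a Hilbert space it coincides with Browder's degree on continuous maps satisfying Browder's condition.*

**Proof.** Let $d$ be such a function and let $f$ be admissible. Take $\Omega$ and $K$ as in Definition 4.1, with $\Omega$ so small that $f$ is of class $(S_+)$ on $\overline\Omega$. By Proposition 2.2(c), the homotopy in (8) is admissible on $\Omega$. Hence

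$$d(f,U)=d(f,\Omega)=d(I-K,\Omega).$$

Compact homotopies $I-K_t$ are of class $(S_+)$, so Theorem 2.4(b) applies to the restriction of $d$ to compact fields. Therefore $d(I-K,\Omega)=i_X(K,\Omega)=\deg(f,U)$.

If $f$ belongs to one of the three classical classes, then (8) is a homotopy of that class. The corresponding degree has the excision property and extends the Leray–Schauder degree, so the same computation applies to it. □

**Theorem 4.4.** *Let $C=X$ and let $\sigma$ be a linear isometric involution with fixed subspace $X_0$. If $f:U\to X$ is admissible, $\sigma U=U$ and $f\sigma=\sigma f$, then*

$$\deg(f,U)\equiv\deg(f|_{X_0},U\cap X_0)\pmod2,$$

*the second degree being taken in $X_0$. In particular, an odd admissible map on a symmetric open neighbourhood of $0$ has odd degree.*

**Proof.** Take $\Omega$ invariant and so small that $f$ is of class $(S_+)$ on $\overline\Omega$. If $(V_x)$ is a guide, so is $\frac12(V_x+V_{\sigma x}\circ\sigma)$. We may therefore assume that $V_{\sigma x}=V_x\circ\sigma$. With the equivariant centre map of Lemma 3.1 we get $K\sigma=\sigma K$.

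The homotopy (8) restricts to an admissible homotopy in $X_0$. By Theorems 4.2 and 4.3, $\deg(f|_{X_0},U\cap X_0)=i_{X_0}(K,\Omega\cap X_0)$. Now apply Theorem 2.4(c). The last assertion is the case $\sigma=-I$. □

The usual passage from Borsuk's theorem to invariance of domain uses a difference of two reparametrized copies of $f$. Since $[x,\cdot]$ is only sublinear, it is not clear that such a difference satisfies Definition 2.1. We work in $X\times X$ instead.

**Theorem 4.5.** *Let $U$ be open in a real Banach space $X$ and let $f:U\to X$ be continuous. Suppose that each point of $U$ has a neighbourhood on which $f$ is injective and of class $(S_+)$. Then $f$ is an open map.*

**Proof.** After translations, assume that $f(0)=0$ and that $f$ is injective, bounded and of class $(S_+)$ on the closure of an open ball $D$ of radius $r$ about $0$. It suffices to show that $f(D)$ is a neighbourhood of $0$.

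We have $\rho=\inf_{\partial D}\|f\|>0$. Indeed, a sequence in $\partial D$ along which $f\to0$ would have a convergent subsequence, contrary to injectivity. Put $M_0=\sup_{\overline D}\|f\|$. Choose $M$ so large that $M_0/M<r$ and $\|f(w)\|<\rho$ whenever $\|w\|\le M_0/M$.

Give $X\times X$ the norm $\|u\|+\|w\|$, so that $[(u,w),(p,q)]=[u,p]+[w,q]$. Put $\Omega=D\times D$ and $\Phi(u,w)=(f(u),f(w))$.

The map $\Phi$ is of class $(S_+)$ on $\overline\Omega$. To see this, let $(u_n,w_n)$ satisfy (1) for $\Phi$. By Ramsey's theorem we may assume that the brackets of the two coordinates converge for $n\ne m$, to limits $a$ and $b$ with $a+b\le0$. Suppose for instance that $a\le0$. Then a subsequence of $(u_n)$ converges, so $a=0$ by the continuity of $f$. Hence $b\le0$, and a further subsequence of $(w_n)$ converges.

Fix $y$ with $\|y\|<\rho$. For $\theta\in[0,\frac12]$ and $s\in[0,1]$ put

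$$G_\theta(u,w)=\big(f(u)+Mz,\ f(w)+Mz\big),\qquad z=\theta u+(1-\theta)w,$$

$$H_s(u,w)=\big(f(u)+sMw-(1-s)y,\ f(w)+Mw\big).$$

Note that $H_1=G_0$. Up to a constant, each of these maps is $\Phi+M(I-Q)$, where respectively

$$Q(u,w)=\big((1-\theta)(u-w),\ \theta(w-u)\big)\qquad\text{and}\qquad Q(u,w)=(u-sw,\ 0).$$

In both cases $\|Q\|\le1$. By Proposition 2.2(c), both families are of class $(S_+)$.

Neither family vanishes on $\partial\Omega$. At a zero of $G_\theta$ we have $f(u)=f(w)$, so $u=w$ and $\|w\|\le M_0/M<r$. At a zero of $H_s$ we have $\|w\|\le M_0/M$ and $f(u)=sf(w)+(1-s)y$. Thus $\|f(u)\|<\rho$, and $u\notin\partial D$. Consequently

$$\deg(H_0,\Omega)=\deg(G_{1/2},\Omega).$$

The map $G_{1/2}$ commutes with $(u,w)\mapsto(w,u)$. On the diagonal it is $f+MI$. Since $M_0<Mr$, the linear homotopy from $f+MI$ to $I$ has no zero on $\partial D$, so this restriction has degree $1$. By Theorem 4.4, $\deg(H_0,\Omega)$ is odd. Hence $H_0$ has a zero $(u,w)\in\Omega$, and $f(u)=y$. □

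We end this section with the basic fixed point theorems. For earlier results on weakly inward maps in cones, see [9], [14] and [20].

**Proposition 4.6.** *Let $\Omega$ be bounded and open in $C$. Let $F:\overline\Omega\to X$ be bounded and weakly inward, with $I-F$ of class $(S_+)$.*

(a) *If $y\in\Omega$ and $Fx-y\ne\mu(x-y)$ for all $x\in\partial\Omega$ and $\mu\ge1$, then $\deg_C(I-F,\Omega)=1$. In particular, if $C$ is bounded and $\Omega=C$, then $F$ has a fixed point.*

(b) *If $C$ is a cone, $e\in C\setminus\{0\}$ and $x-Fx\ne\mu e$ for all $x\in\partial\Omega$ and $\mu\ge0$, then $\deg_C(I-F,\Omega)=0$.*

**Proof.** Use the homotopies $(1-t)(I-F)+t(I-y)$ and $I-F-t\mu_0e$, where $\mu_0\|e\|>\sup\|x-Fx\|$. They are inward because $T_C(x)$ is a convex cone which contains $y-x$ in case (a) and $e$ in case (b). They are of class $(S_+)$ by Proposition 2.2(c), and have no zeros on $\partial\Omega$. The first ends at $I-y$, and the second at a map without zeros. □

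By additivity, if (a) and (b) hold on two nested sets, then $F$ has a fixed point in the shell between them.

## 5. Application to parametric m-accretive inclusions

Here $C=X$. An accretive operator $A$ is *m-accretive* if $I+sA$ is onto for all $s>0$. Its resolvents $J^A_s=(I+sA)^{-1}$ are then nonexpansive maps on $X$. For $\lambda\ge0$ put

$$A^{(\lambda)}=\{(x+\lambda a,\ a);\ (x,a)\in A\}.$$

Thus $A^{(0)}=A$, and for $\lambda>0$ this is the Yosida approximation $\lambda^{-1}(I-J_\lambda^A)$. Like every map $M(I-Q)$ with $M\geq0$ and $Q:X\to X$ nonexpansive, it is m-accretive.

As in [23], a family $(A_t)$ is *graph-continuous* if $t_n\to t$ implies $A_{t_n}\to A_t$ in the sense of Painlevé–Kuratowski. In that case $A_t^{(\lambda)}$ is graph-continuous in $(t,\lambda)$, directly from its definition. For m-accretive operators, $J_s^{A_t}y$ is then continuous in $(t,s,y)$ for $s>0$. Indeed, write $y=x+sa$ with $(x,a)\in A_t$, and take $(x_n,a_n)\in A_{t_n}$ converging to $(x,a)$. If $s_n\to s$ and $y_n\to y$, then

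$$\|J_{s_n}^{A_{t_n}}y_n-x_n\|\le\|y_n-x_n-s_na_n\|\to0.$$

Conversely, the continuity of $J_1^{A_t}y$ in $(t,y)$ implies graph-continuity, since $A_t=\{(J_1^{A_t}y,\ y-J_1^{A_t}y);\ y\in X\}$.

**A –** We first show that graph-continuity alone does not preserve solutions.

**Proposition 5.1.**

(a) *On $L^2(0,1)$ let $\varphi_t(x)=\frac12\int_t^1x^2+\int_0^tx$ for $t\in[0,1]$. These convex functions are Mosco-epicontinuous in $t$, and the maximal monotone operators $\partial\varphi_t$ are graph-continuous. We have $\partial\varphi_0=I$, but $\partial\varphi_t$ has no zero for $t>0$.*

(b) *Every infinite-dimensional real Banach space carries a graph-continuous family $(A_t)_{t\in[0,1]}$ of m-accretive operators such that $A_0=I$ and, for $t>0$, $A_t$ has no zero in the closed unit ball.*

**Proof.** (a) We have $\partial\varphi_t(x)=1_{(t,1)}x+1_{(0,t)}$. This is jointly continuous in $(t,x)$ and does not vanish for $t>0$. Also $\varphi_t(x)$ is continuous in $t$. If $t_n\to t$ and $x_n\rightharpoonup x$, then $1_{(t_n,1)}x_n\rightharpoonup1_{(t,1)}x$ and $\int_0^{t_n}x_n\to\int_0^tx$. Hence $\liminf\varphi_{t_n}(x_n)\ge\varphi_t(x)$.

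(b) By the Josefson–Nissenzweig theorem [11, Ch. XII] there are unit functionals $j_n$ tending to $0$ in the weak\* topology. Changing signs, we may assume that $\|j_n+j_{n+1}\|\ge1$. The segments joining consecutive terms then stay at distance at least $1/4$ from $0$. Normalizing them gives a norm-continuous path of unit functionals $\ell_t$, $t\in\,]0,1]$, which is weak\* null as $t\to0$.

A partition of unity gives a continuous path $e_t$, $t\in\,]0,1]$, in the unit ball of $X$ with $\kappa_t=\ell_t(e_t)>1/(1+t)$. Put $A_0=I$ and

$$A_tx=x-(\ell_t(x)+t)e_t\qquad(t>0).$$

Each $I-A_t$ is nonexpansive, and $A_tx$ is jointly continuous in $(t,x)$. If $t>0$ and $A_tx=0$, then $(1-\kappa_t)\ell_t(x)=t\kappa_t>1-\kappa_t$. Hence $\|x\|>1$. □

Thus, in infinite dimension, no degree for m-accretive operators alone can be normalized, detect zeros and be invariant under graph-continuous homotopies. Part (a) shows that Theorems 4.2(iii) and 4.5 and Proposition 5.3(b) of [23] fail as stated. The proof of the first of these keeps $t$ fixed as $\lambda\to0$, whereas an estimate uniform in $t$ is needed.

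**B –** We now add a term $f$. The *asymptotic radius* of a bounded ultranet is

$$r(x_i)=\inf_{y\in X}\lim_i\|x_i-y\|.$$

It vanishes exactly when $(x_i)$ converges. It is a seminorm on the bounded $X$-valued functions of a given ultranet.

**Definition 5.2.** Let $\Omega$ be bounded and open. A bounded continuous family $h:P\times\overline\Omega\to X$ is *of class $(R_+)$* if, for every ultranet $(t_i,x_i)$ in $P\times\overline\Omega$ with $r(x_i)>0$, there is $s>0$ such that

$$r(x_i-sh_i)<r(x_i),\qquad\text{where }h_i=h(t_i,x_i).$$

Equivalently, the derivative of the seminorm $r$ at $(x_i)$ in the direction $(-h_i)$ is negative. This derivative is sublinear in the direction and is unaffected by adding a convergent net. Hence, if $f$ is of class $(R_+)$ and $K$ is compact, the family $(1-t)f+t(I-K)$, $t\in[0,1]$, is of class $(R_+)$. So is every compact homotopy $I-K_t$.

The next proposition shows that $(R_+)$ is Browder's condition with the weak limit replaced by an asymptotic centre. Webb [26] used such centres in place of weak limits to prove A-properness.

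**Proposition 5.3.**

(a) *Let $X$ be uniformly smooth. A bounded continuous family is of class $(R_+)$ if and only if $\lim[x_i-z,h_i]>0$ whenever $(t_i,x_i)$ is an ultranet with $r(x_i)>0$ and $z$ minimizes $\lim\|x_i-\cdot\|$.*

(b) *For a bounded continuous map in a Hilbert space, $(R_+)$ and $(S_+)$ are equivalent.*

(c) *In any $X$, $I-F$ is of class $(R_+)$ if $F$ is continuous and $\chi(F(S))\le k\chi(S)$ for all $S\subset\overline\Omega$, where $k<1$ and $\chi$ is the Hausdorff measure of noncompactness.*

**Proof.** (a) A minimizer $z$ exists by reflexivity. Let $j_i$ be the norming functional of $x_i-z$, and put $\gamma=\lim j_i(h_i)=\lim[x_i-z,h_i]$. Uniform smoothness and the minimality of $z$ give $\lim j_i(v)=0$ for all $v\in X$. Testing with $j_i$ for the first inequality below, we obtain

$$r(x_i)-s\gamma\le r(x_i-sh_i)\le\lim\|x_i-z-sh_i\|=r(x_i)-s\gamma+o(s).$$

(b) Here $z$ is the weak limit of $(x_i)$, so (a) is Browder's condition for ultranets. It implies the sequential condition. Conversely, suppose that an ultranet violates it. Select terms $x_n$ such that $\|x_n-z\|\to r(x_i)>0$, $\limsup\langle f(x_n),x_n-z\rangle\le0$, and $|\langle x_n-z,x_m-z\rangle|<1/n$ for $m<n$. Then $x_n\rightharpoonup z$, and the sequential condition fails. Now use Proposition 2.2(a).

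(c) For $\rho>r(x_i)$, the ultranet lies eventually in a set $S$ with $\chi(S)\le\rho$. An ultranet in a finite union of balls lies eventually in one of them, so $r(Fx_i)\le k\rho$. Take $s=1$. □

**Theorem 5.4.** *Let $X$ be a real Banach space. Consider the triples $(A,f,\Omega)$ where $\Omega$ is bounded and open, $A$ is m-accretive, $f:\overline\Omega\to X$ is of class $(R_+)$, and $0\notin(A+f)(\partial\Omega)$. The integer*

$$\operatorname{Deg}(A,f,\Omega)=\lim_{\lambda\searrow0}\deg(A^{(\lambda)}+f,\ \Omega)$$

*is well defined. It is the only integer-valued function of these triples with the following properties.*

(i) *$\operatorname{Deg}(0,I-y,\Omega)=1$ if $y\in\Omega$.*

(ii) *If $\Omega_1,\Omega_2\subset\Omega$ are disjoint open sets and $0\notin(A+f)(\overline\Omega\setminus(\Omega_1\cup\Omega_2))$, then*
$$\operatorname{Deg}(A,f,\Omega)=\operatorname{Deg}(A,f,\Omega_1)+\operatorname{Deg}(A,f,\Omega_2).$$

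(iii) *Let $(A_t)_{t\in[0,1]}$ be a graph-continuous family of m-accretive operators and let $h:[0,1]\times\overline\Omega\to X$ be of class $(R_+)$. If $0\notin(A_t+h_t)(\partial\Omega)$ for all $t$, then $\operatorname{Deg}(A_t,h_t,\Omega)$ does not depend on $t$.*

In a Hilbert space this degree is known; see [4] and [16]. Invariance under resolvent-continuous families of linear operators with ball-contractive perturbations is treated in [7].

**Proof.** We work with a family as in (iii). For an ultranet $(t_i,\lambda_i,x_i)$ in $[0,1]^2\times\overline\Omega$, let $(t,\lambda)=\lim(t_i,\lambda_i)$, and write $G_i=A_{t_i}^{(\lambda_i)}$ and $G=A_t^{(\lambda)}$.

*Step 1. The set*

$$\Sigma=\{(t,\lambda,x)\in[0,1]^2\times\overline\Omega;\ 0\in A_t^{(\lambda)}x+h(t,x)\}$$

*is compact.* It is closed by graph-continuity. For an ultranet in $\Sigma$ and any $s>0$ we have $x_i=J_s^{G_i}(x_i-sh_i)$. Since $J_s^{G_i}y\to J_s^Gy$, it follows that

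$$\lim\|x_i-J_s^Gy\|\le\lim\|x_i-sh_i-y\|\qquad\text{for all }y\in X.$$

Thus $r(x_i)\le r(x_i-sh_i)$ for all $s>0$. By Definition 5.2, $r(x_i)=0$, so the ultranet converges.

*Step 2. For $\lambda_1\in\,]0,1]$, the family $A_t^{(\lambda)}+h_t$, with $(t,\lambda)\in[0,1]\times[\lambda_1,1]$, is of class $(L)$ on $\overline\Omega$.* It is continuous, and it is bounded because the $A_t^{(\lambda)}$ are $2/\lambda_1$-Lipschitz. For a stationary ultranet and $y\in X$, the choice $V=\|\cdot-y\|$ gives

$$\lim[x_i-y,\ -G_ix_i-h_i]\ge0.$$

By (3), sublinearity and the convergence $G_iy\to Gy$, we deduce that $\lim[x_i-y,-Gy-h_i]\ge0$. Then (2) gives, for all $s>0$,

$$\lim\|x_i-sh_i-(y+sGy)\|\ge\lim\|x_i-y\|\ge r(x_i).$$

Since $I+sG$ is onto, $r(x_i-sh_i)\ge r(x_i)$. Hence $(x_i)$ converges.

*Step 3. Existence.* Let $B\subset\overline\Omega$ be closed and contain no solution of $0\in A_tx+h(t,x)$ for any $t$. By Step 1 there is $\lambda_0>0$ such that $\Sigma$ does not meet $[0,1]\times[0,\lambda_0]\times B$.

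Take $B=\partial\Omega$. By Steps 1 and 2, the family $A_t^{(\lambda)}+h_t$ is $(L)$-admissible on $\Omega$ for parameters in $[0,1]\times[\lambda_1,\lambda_0]$, whenever $0<\lambda_1<\lambda_0$. By Theorem 4.2(iii) its degree is constant. This proves that the limit exists and that (iii) holds. Taking $B=\overline\Omega\setminus(\Omega_1\cup\Omega_2)$ and a constant family, we get (ii) from Theorem 4.2(ii). Property (i) is Theorem 4.2(i).

*Step 4. Uniqueness.* Let $d$ satisfy (i)–(iii), and let $\lambda>0$ be small. The homotopy $t\mapsto A^{(t\lambda)}$ gives $d(A,f,\Omega)=d(A^{(\lambda)},f,\Omega)$. Let $\Omega'\subset\Omega$ and $K$ be associated with $A^{(\lambda)}+f$ as in Definition 4.1. By (ii) we may replace $\Omega$ by $\Omega'$. By (8), the pairs

$$\big((1-t)A^{(\lambda)},\ (1-t)f+t(I-K)\big)$$

satisfy the hypotheses of (iii) on $\Omega'$. Hence $d(A,f,\Omega)=d(0,I-K,\Omega')$. By Theorem 2.4(b), this equals $i_X(K,\Omega')=\operatorname{Deg}(A,f,\Omega)$. □

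**Corollary 5.5.** *Under the hypotheses of Theorem 5.4*(iii)*, suppose that the degree is nonzero for one value of $t$. Then $0\in A_tx+h(t,x)$ has a solution in $\Omega$ for every $t\in[0,1]$, and the set of these pairs $(t,x)$ is compact.*

**Proof.** By (ii) with $\Omega_1=\Omega_2=\emptyset$, the degree vanishes when there is no solution. Compactness is Step 1. □

**Remark 5.6.** One cannot replace $(R_+)$ by $(S_+)$ in Theorem 5.4. Let $X=\ell^1\times c_0$ with the maximum norm. Let $S:\ell^1\to c_0$ be the linear map with $Se_n=e_n+e_{n+1}$, and put $f(u,v)=(u,v-Su)$.

Every bounded sequence in $\ell^1$ has a subsequence of the form $u+w_n+o(1)$, where the $w_n$ are successive finite blocks separated by gaps and $\|w_n\|_1\to\rho$. Along it, $\|u_n-u_m\|_1\to2\rho$ and $\limsup\|Su_n-Su_m\|_\infty\le\rho$ for $n\neq m$. The bracket in (1) is therefore at least $\frac12\|x_n-x_m\|-o(1)$, so $f$ is of class $(S_+)$.

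Let $(u_t,j_t)$, $t\in\,]0,1]$, run as $t\searrow0$ through the polygonal path in $\ell^1\times\ell^1$ with vertices $(e_1,e_1),(e_1,e_2),(e_2,e_2),(e_2,e_3),\dots$. Then $\langle j_t,Su_t\rangle=1$. Put $x_t=(u_t,Su_t)$ and $\ell_t(u,v)=\langle j_t,v\rangle$, so that

$$\|x_t\|=\|\ell_t\|=\ell_t(x_t)=1,\qquad \ell_t(f(x_t))=0.$$

Define $A_0=\{0\}\times X$ and $A_t=\mathbb Rx_t\times\{w;\ \ell_t(w)=t\}$ for $t>0$. These operators are m-accretive. They are graph-continuous, since $J_1^{A_t}z=(\ell_t(z)-t)x_t$ for $t>0$, and this tends to $0=J_1^{A_0}z$ as $t\to0$.

For $t>0$, $A_t+f$ has no zero. On the other hand, $(A_0,f)$ can be deformed to $(A_0,I)$, and then to $(0,I)$ through the operators $\mu I$, $0\le\mu<\infty$, with $0$ as the only solution. Properties (i)–(iii) would thus give $(A_0,f)$ both degree $0$ and degree $1$ on the unit ball.
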